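# Minimax designs for nonparametric regression: an elementary proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study design densities for kernel regression which minimize the largest asymptotic integrated mean squared error, formed with a positive continuous weight function $w$, over a class of regression and variance functions. Biedermann and Dette (2000) state that the density proportional to $w$ is minimax for two classes, one defined by integral bounds and one by sup-norm bounds. For the integral class we give a short proof, which also yields uniqueness: this density makes the error easy to bound, and any other density loses on the set where it is smaller. For the sup-norm class we show that the statement is true if and only if $w$ is constant, and that in general the minimax density is proportional to an explicit fractional power of $w$.

Keywords and phrases: Nonparametric regression, kernel estimation, minimax designs, integrated mean squared error, uniform design

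AMS Subject Classifications: Primary 62K05; Secondary 62G08

## 1 Introduction

Suppose that observations

$$Y_{i,n}=g(t_{i,n})+\sigma(t_{i,n})\varepsilon_{i,n},\qquad i=1,\ldots,n, \tag{1.1}$$

are taken at points $t_{i,n}\in[0,1]$ chosen by the experimenter. For each $n$ the errors are i.i.d., centred and of unit variance, and the functions $g$ and $\sigma$ are unknown. The aim is to place the points so that a kernel estimate of $g$, or of one of its derivatives, has a small integrated mean squared error with respect to a given weight function $w$.

Müller (1984) solved the asymptotic version of this problem for fixed $g$ and $\sigma$. Since his solution depends on both functions, Biedermann and Dette (2000) proposed to guard against the worst case in a class. Their Theorem 3.1 asserts that the design density proportional to $w$ is minimax under integral bounds and also under sup-norm bounds. They treat the first case by two applications of Hölder's inequality, with different conjugate exponents and a separate extremal pair $(g,\sigma)$ for each, and they omit the proof of the second. We know of no other proof of their theorem. A criterion of the same type was used for correlated errors by Benelmadani, Benhenni and Louhichi (2018). Minimax properties of the uniform design under other criteria are due to Xie and Fang (2000) and to Zhang, Wang, Zhang and Wang (2023). Theorem 1 of the latter paper is close in spirit to our argument: it shows that the largest *pointwise* risk in a homoscedastic model is determined by the minimum of the design density.

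The present note proves the integral case, for every positive continuous $w$, from a single observation. A density other than the normalized weight function falls below it somewhere, and the class allows the noise and the $k$th derivative of $g$ to be concentrated there. This replaces the second Hölder argument and the choice of a least favourable pair. It also gives uniqueness, and it avoids a smoothness condition on $w$ which the original proof uses tacitly. The concentration device is the textbook way of computing the norm of a multiplication operator. Our upper bound is that of Biedermann and Dette, with Hölder's inequality reduced to the inequality between the arithmetic and geometric mean.

The sup-norm case cannot be proved as stated, because **it is false for every nonconstant $w$**. We prove it for constant $w$ and find the correct design for all other weights. In particular, the optimality of the uniform design for the unweighted error holds for both classes. Section 2 recalls the criterion, and Section 3 contains the theorem, its proof and a numerical counterexample.

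## 2 The asymptotic integrated mean squared error as a design criterion

Fix integers $0\le v<k$, a number $\gamma\in(0,1]$ and a positive continuous function $w$ on $[0,1]$. Let $g\in C^k[0,1]$ and $\sigma\in\mathrm{Lip}_\gamma[0,1]$, the space of all functions satisfying a Lipschitz condition of order $\gamma$ with some constant. Integrals without limits extend over $[0,1]$, and $|A|$ is the Lebesgue measure of $A$. A *design density* is a positive measurable function $f$ with $\int f=1$, and densities which agree almost everywhere are identified. The design points are the quantiles of $f$ at equidistant levels [see Sacks and Ylvisaker (1970)].

Let $\hat g_{n,v}$ be the estimate of $g^{(v)}$ of Gasser and Müller (1984), computed with a kernel of order $k$, the locally optimal bandwidth and a boundary correction. Put

$$a=\frac{2(k-v)}{2k+1}\in(0,1).$$

Under regularity conditions, which include $g^{(k)}\neq0$, the normalized error $n^aE\int(\hat g_{n,v}-g^{(v)})^2w$ converges to a constant multiple of

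$$\Psi_{g,\sigma}(f)=\int\Big(\frac{\sigma^2w}{f}\Big)^{a}\Big((g^{(k)})^2w\Big)^{1-a} \tag{2.1}$$

[see Müller (1984)]. This limit only motivates the criterion. Like the theorem of Biedermann and Dette, our results concern the functional (2.1) itself, which is defined with values in $[0,\infty]$ for every design density.

## 3 Designs minimizing the worst-case integrated mean squared error

For $\varepsilon,\eta>0$ the two classes of Biedermann and Dette (2000) are

$$\mathcal F_2=\Big\{(g,\sigma)\in C^k[0,1]\times\mathrm{Lip}_\gamma[0,1]\ \Big|\ \int\sigma^2\le\varepsilon,\ \int(g^{(k)})^2w\le\eta\Big\},$$

$$\mathcal F_\infty=\Big\{(g,\sigma)\in C^k[0,1]\times\mathrm{Lip}_\gamma[0,1]\ \Big|\ \sup\sigma^2\le\varepsilon,\ \sup\,(g^{(k)})^2w\le\eta\Big\}.$$

A design density is called *minimax* for $\mathcal F_j$ ($j=2,\infty$) if it minimizes

$$M_j(f)=\sup\{\Psi_{g,\sigma}(f)\mid(g,\sigma)\in\mathcal F_j\}.$$

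Write $\kappa=\varepsilon^a\eta^{1-a}$ and $W=\int w$.

**Theorem 3.1** *Let $w$ be positive and continuous on $[0,1]$.*

*(a) The unique minimax design density for $\mathcal F_2$ is $f^*=w/W$, and $M_2(f^*)=\kappa W^a$.*

*(b) The unique minimax design density for $\mathcal F_\infty$ is*

$$f^{**}=\frac{w^b}{Z},\qquad\text{where}\quad b=\frac a{1+a}=\frac{2(k-v)}{4k+1-2v},\quad Z=\int w^b,$$

*and $M_\infty(f^{**})=\kappa Z^{1+a}$. Hence $f^*$ is minimax for $\mathcal F_\infty$ if and only if $w$ is constant.*

**Proof:** With $x=\sigma^2/\varepsilon$ and $y=(g^{(k)})^2w/\eta$ we have

$$\Psi_{g,\sigma}(f)=\kappa\int (w/f)^a\,x^ay^{1-a}. \tag{3.1}$$

The constraints read $\int x\le1$, $\int y\le1$ for $\mathcal F_2$, and $x\le1$, $y\le1$ for $\mathcal F_\infty$. Every positive Lipschitz function $u$ on $[0,1]$ occurs as $x=y=u$: take $\sigma=\sqrt{\varepsilon u}$, which is Lipschitz because $\min u>0$, and let $g$ be a $k$-fold primitive of the continuous function $\sqrt{\eta u/w}$.

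(a) Since $w/f^*=W$, the inequality between the arithmetic and geometric mean gives on $\mathcal F_2$

$$\Psi_{g,\sigma}(f^*)\le\kappa W^a\int\big(ax+(1-a)y\big)\le\kappa W^a, \tag{3.2}$$

with equality for $x=y=1$.

Now let $f\ne f^*$. Both densities integrate to one, so $f<f^*$, that is $w/f>W$, on a set of positive measure. This set contains a closed set $A$ with $|A|>0$. The positive Lipschitz functions $u_m(t)=e^{-m\operatorname{dist}(t,A)}$ equal $1$ on $A$ and decrease to $0$ off $A$, so $\int u_m\to|A|$. Taking $x=y=u_m/\int u_m$ in (3.1) we obtain

$$M_2(f)\ \ge\ \frac{\kappa}{\int u_m}\int_A(w/f)^a\ \xrightarrow[m\to\infty]{}\ \frac{\kappa}{|A|}\int_A(w/f)^a\ >\ \kappa W^a. \tag{3.3}$$

(b) On $\mathcal F_\infty$ the integrand in (3.1) is largest for $x=y=1$, so

$$M_\infty(f)=\kappa\int(w/f)^a. \tag{3.4}$$

The strictly convex function $s^{-a}$ lies above its tangent at $1$: we have $s^{-a}\ge1+a(1-s)$ for $s>0$, with equality only at $s=1$. Using $w^a=(Zf^{**})^{1+a}$ and $s=f/f^{**}$, we get

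$$\int(w/f)^a=Z^{1+a}\int f^{**}\Big(\frac{f}{f^{**}}\Big)^{-a}\ge Z^{1+a}\int\big(f^{**}+a(f^{**}-f)\big)=Z^{1+a},$$

with equality only for $f=f^{**}$. Finally, since $b<1$, the densities $f^*$ and $f^{**}$ coincide exactly when $w$ is constant. □

**Remark 3.2.** If $f$ is continuous, no limit is needed in part (a). Then $w/f>W$ on an interval. Take a tent function $\phi$ supported in that interval with $\int\phi^2=1$, and put $\sigma=\sqrt\varepsilon\,\phi$ and $g^{(k)}=\phi\sqrt{\eta/w}$. This gives $\Psi_{g,\sigma}(f)=\kappa\int(w/f)^a\phi^2>\kappa W^a$ at once. The functions $u_m$ serve to cover all measurable densities, and they show that the theorem remains true if $\sigma$ and $g^{(k)}$ are required to have no zeros.

**Remark 3.3.** The same two steps give the worst-case error of every design:

$$M_2(f)=\kappa\operatorname*{ess\,sup}_{[0,1]}\,(w/f)^a.$$

For "$\le$", bound $(w/f)^a$ in (3.1) by its essential supremum and continue as in (3.2). For "$\ge$", take any $\lambda$ below the essential supremum and choose the set $A$ in (3.3) inside $\{(w/f)^a>\lambda\}$.

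**Remark 3.4.** Biedermann and Dette normalize $W=1$ and derive their lower bound from a pair with $\sigma=\sqrt{\varepsilon w}$. This function belongs to $\mathrm{Lip}_\gamma[0,1]$ only if $w$ does, so for a merely continuous weight their argument needs an additional approximation step. For $\mathcal F_\infty$ the obstacle cannot be removed: a nonconstant $w$ with $W=1$ exceeds $1$ somewhere, and the bound $\sigma^2\le\varepsilon$ is violated. In that class the single pair $x=y=1$ is least favourable for all designs, and $f^{**}$ is the locally optimal design of Müller (1984) for this pair.

**Example 3.5.** Let $k=2$, $v=0$ and $w(t)=(1+t)^5$, so that $a=4/5$, $b=4/9$ and $W=21/2$. By (3.4),

$$M_\infty(f^*)=\kappa\,(21/2)^{4/5},\qquad M_\infty(1)=\kappa\int_0^1(1+t)^4\,dt=\kappa\cdot31/5 .$$

Since $(31/5)^5<9162<12155<(21/2)^4$, even the uniform design is strictly better than $f^*$. This refutes the sup-norm assertion of Biedermann and Dette without any optimization. Table 3.1 compares both designs with the minimax design.

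| design density | $M_\infty(f)/\kappa$ | efficiency |
|---|---|---|
| $f^*\propto(1+t)^5$ | 6.561 | 0.843 |
| uniform | 6.200 | 0.892 |
| $f^{**}\propto(1+t)^{20/9}$ | 5.530 | 1 |

Table 3.1. *Worst-case error over $\mathcal F_\infty$ and efficiency $M_\infty(f^{**})/M_\infty(f)$ for $k=2$, $v=0$ and $w(t)=(1+t)^5$.*

For constant $w$, the case used in the numerical study of Biedermann and Dette, $f^*$ and $f^{**}$ are both uniform, and the uniform design is the only minimax design for either class.
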